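# How Many Simulations Does Inference after an Adaptive Experiment Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A hypothesis about one arm of an adaptive experiment can be tested by rerunning the design, provided one also searches over the means of the other $d=K-1$ arms. With at most $T$ rounds, this sweep takes about $G^d$ runs, where $G=\sqrt T$. We study what is lost when only about $G^r$ runs are allowed. The arms are Gaussian with known variance, the design is a black box that may stop early, and the test must keep its level under every design.

We give a test with finite-sample validity that recovers the sweep up to a Bonferroni-type factor. The factor is the size of a largest code in $[0,1]^d$. For fixed $K$ and $T\to\infty$, it is optimal for verifying a proposed test. For calibrating a statistic, it is optimal among procedures that choose all their runs in advance.

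For unrestricted procedures we obtain three sharp thresholds. Calibration is lossless exactly when $r\ge d$, and verification exactly when $r\ge\lfloor d/2\rfloor$. As $K$ grows with $r/d$ fixed, the factor is bounded if $r/d>1/4$ and at least exponential if $r/d<1/4$. Under a standard cryptographic assumption, and with $K$ growing polynomially in $T$, we also prove a loss of power for polynomial-time analysts who can read the design's code.

## 1 Introduction

An analyst who knows the design of an adaptive experiment can rerun it on synthetic rewards. This suggests calibrating a test against the design that was actually used. Anytime valid methods instead guard against all designs, and pay for doing so.

The obstacle is that the null hypothesis fixes only one arm mean. The remaining means affect the allocation, and through it the null distribution of the statistic. The classical remedy is to maximize the $p$-value over these nuisances [21, 2]. On a grid with $G$ points per arm, this means visiting $G^{K-1}$ nuisance values.

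Cho, Bibaut and Kallus [4] propose replacing the grid by one upward-biased estimate, a method they call simulation with optimism. They analyze three families of designs separately and identify the lack of a general theory as a main limitation. Their proposal raises a basic question: **how much of the grid can any method avoid, if it must be valid for every design and retain the power of the full search?**

The answer is not simply the cost of maximizing a function of $K-1$ variables. The analyst holds one trajectory drawn at the true nuisance. That trajectory locates the nuisance well in the directions that the design explored, and poorly in the others. The cost of inference turns out to depend on how many trajectories can explore in substantially different directions.

**Contributions.** We work with Gaussian arms of known variance and designs that use at most $T$ rounds. Write $d=K-1$ and $G=\sqrt T$.

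- We construct a simulation test that is valid in finite samples for every design and statistic (Theorem 1). For fixed $K$ it uses $G^r$ runs, up to logarithms. With high probability and up to a small error, its $p$-value is at most $C_d(r)$ times that of the full search. If the task is to verify a proposed test, the factor improves to $V_d(r)$. Both factors are packing numbers that do not depend on $T$.
- For fixed $K$, we prove that $V_d(r)$ cannot be improved by any black-box procedure. The factor $C_d(r)$ cannot be improved by any procedure that chooses its runs in advance. The thresholds $d$, $\lfloor d/2\rfloor$ and $d/4$ hold without that restriction (Theorem 2, Corollary 1 and Proposition 1).
- Assuming one-way functions secure against polynomial-size circuits, and allowing $K$ of order $T^{1/10}$, we prove a lower bound for polynomial-time tests that are given the design's code (Theorem 3).

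**Outline.** Section 2 states the problem. Section 3 presents the test, and Section 4 the lower bounds. Appendix A covers differences in means, and Appendix B contains the proofs.

### 1.1 Related Works

**Simulation after Adaptive Sampling.** Exact inference by searching over the parameters of a response-adaptive trial appears in Wei et al. [21]. Bibaut and Kallus [2] describe the grid version and its computational burden. Cheaper methods simulate at one estimated nuisance, as in the bootstrap [18], hybrid resampling [5] and optimism [4]. Praharaj et al. [17] use a fitted simulator for a different target, the average reward of an algorithm.

**Maximizing over Nuisances.** Our benchmark is the idealized form of the maximized Monte Carlo test [7]. Our algorithm restricts the search to a confidence set, following Berger and Boos [1]. It reuses runs across nuisance values by importance weighting, as in [8]. The new step is to discard the runs that would be expensive to account for, and to bound the resulting error by a packing number. Stagewise $p$-values [19] are a one-dimensional precedent for ignoring parts of an experiment that the data did not reach.

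The closest lower bound we know is due to Zhao [22]. It concerns the number of simulator calls needed to return an honest, nearly tight critical value over Lipschitz families. Our bounds concern the power of arbitrary tests. These may use the observed data to direct their simulations, and need not compute a critical value.

**Reweighting, Stability and Anytime Validity.** Normal approximations are available under positivity conditions [9] or for stable designs such as UCB [14]. Confidence sequences [12] work for every design at an iterated-logarithm cost. Kirichenko and Grünwald [15] show that such a cost is unavoidable in estimation when the stopping rule is adversarial and unknown. In Section 4 it appears for a known design, for computational reasons.

**Tools.** The lower bounds use one-sided sequential probability ratio tests [20] and pseudorandom generators [11]. Cryptographic obstacles to valid inference were found earlier for interactive data analysis [10]. The binary versions of the codes defining $V_d(r)$ are known from unidirectional error correction [3]. We estimate their size by random coding and Plotkin's averaging argument [16].

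## 2 Notation and Set-up

There are $K\ge2$ arms with means $\mu=(\theta,\eta)$. The target is $\theta=\mu_1$, and the nuisance is $\eta=(\mu_2,\dots,\mu_K)\in\mathbb R^d$. We index nuisance coordinates by $a=2,\dots,K$.

**Assumption 1 (Model).** Rewards from arm $a$ are independent $N(\mu_a,1)$ variables. A design $\pi$ first pulls each arm once. It then chooses the next arm, or stops, as a measurable function of the past and of a random seed. It stops after at most $T$ rounds.

No positivity, stability or monotonicity is assumed. We write $H$ for the final history, $N_a$ for the number of pulls of arm $a$, and $\hat\mu_a$ for its sample mean. The null hypothesis is $\theta=\theta_0$, and $P_\eta$ is the law of $H$ under $(\theta_0,\eta)$. The Wald statistic is $Z=\sqrt{N_1}(\hat\mu_1-\theta_0)$, and $\bar\Phi$ is the standard normal upper tail.

### 2.1 Problem Statement

**Definition 1 (Runs and Valid Tests).** In one *run*, the analyst chooses a seed and a $K\times T$ table of real rewards, and receives the history that the design produces from them. A *test* $\psi$ sees $H$, makes runs, and then rejects ($\psi=1$) or accepts ($\psi=0$). It has *level $\alpha$* if it rejects with probability at most $\alpha$ under the null, for every design and every $\eta$. It is *one-shot* if it chooses all its runs from $H$ and its own coins, before seeing any of their results.

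Plug-in simulation, optimism and grid search are all one-shot.

Fix a real statistic $S$, with large values counting against the null. The benchmark is the *sweep*, whose $p$-value is
$$p^*(H)=\sup_{\eta\in\mathbb R^d}P_\eta\big(S(H')\ge S(H)\big).$$
Here $H'$ is a fresh history and $H$ is held fixed. Moving $\eta$ by $\varepsilon/\sqrt T$ in each coordinate changes $P_\eta$ by at most $\varepsilon/2$ in total variation. This is why $G=\sqrt T$ plays the role of the grid size.

We distinguish two tasks.

- In **calibration**, $S$ is real-valued, and the sweep finds its critical value.
- In **verification**, $S\in\{0,1\}$ is a proposed test. The sweep at level $\alpha'<1$ follows $S$ if its worst-case size is at most $\alpha'$, and never rejects otherwise.

**Definition 2 (Matching the Sweep).** A sequence of tests *matches the sweep at level $\alpha'$* if, as $T\to\infty$,
$$\mathbb P(\psi=1)\ \ge\ \mathbb P(p^*\le\alpha')-o(1)$$
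uniformly over designs and mean vectors.

**Remark 1 (What is counted).** We count runs of the design for one null hypothesis. Arithmetic on stored runs is not counted. The statistic may be randomized, in which case its coins are regarded as part of $H$. If evaluating $S$ itself takes runs, as it does for optimism, that cost is paid at each evaluation.

## 3 Simulation within Reach

Define the *profile* $u(H)\in[0,1]^d$ of a history, and the *excess* of one profile over another, by
$$u_a(H)=\frac{\log N_a}{\log T},\qquad e(u,u')=\sum_{a=2}^K(u'_a-u_a)_+ .$$
A history with profile $u$ locates $\eta_a$ to within about $G^{-u_a}$. A history with profile $u'$ can distinguish about $G^{e(u,u')}$ cells inside that region. We say that $u'$ is *within reach* of $u$ if $e(u,u')\le r$.

**Definition 3 (Packing Numbers).** For $r\ge0$, let $C_d(r)$ be the supremum of the lengths $J$ of sequences $u^1,\dots,u^J\in[0,1]^d$ with $e(u^i,u^j)>r$ for all $i<j$. Define $V_d(r)$ in the same way, requiring the inequality for all $i\ne j$.

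Clearly $V_d(r)\le C_d(r)$. Both are finite for $r>0$, because the points are more than $r$ apart in $\ell_1$.

### 3.1 Pseudocode for the Test

For a history $h$, the likelihood of the nuisance is proportional to
$$L_\eta(h)=\exp\Big\{-\tfrac12\sum_{a=2}^K N_a(h)\big(\hat\mu_a(h)-\eta_a\big)^2\Big\}.$$

> **Algorithm 1: Simulation within Reach**
>
> **Input:** data $H$, design, null $\theta_0$, statistic $S$, exponent $r$, tolerance $\varepsilon\in(0,1)$, factor $J$.
>
> 1. Set $b=\sqrt{2\log(2dT/\varepsilon)}$. Let $\Gamma$ be the set of $\eta\in(\varepsilon/\sqrt T)\mathbb Z^d$ with $|\eta_a-\hat\mu_a|\le b/\sqrt{N_a}$ for all $a$.
> 2. Set $W=(3b)^dG^r$ and $B=\lceil 3W\varepsilon^{-2}\log(2|\Gamma|/\varepsilon)\rceil$.
> 3. Independently for $i=1,\dots,B$, draw $\eta^{(i)}$ from $\Pi=\bigotimes_{a}N(\hat\mu_a,b^2/N_a)$. Run the design on fresh rewards with means $(\theta_0,\eta^{(i)})$ to obtain $H^{(i)}$.
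> 4. Keep run $i$ if $S(H^{(i)})\ge S(H)$ and $e(u(H),u(H^{(i)}))\le r$.
> 5. Compute
> $$\hat v=\max_{\eta\in\Gamma}\frac1B\sum_{i\text{ kept}}w_\eta(H^{(i)}),\qquad w_\eta(h)=\frac{L_\eta(h)}{\int L_{\eta'}(h)\,\Pi(d\eta')}.$$
> 6. **Return** $\hat p=J(\hat v+\varepsilon)+3\varepsilon$. In verification, return $\hat p=1$ instead if $S(H)=0$.

The integral in Step 5 is Gaussian and has a closed form. The weights do not involve the design's assignment probabilities, so deterministic designs are allowed.

### 3.2 Error Control and Power

Step 4 drops part of the tail probability, and the dropped part can be large for a given $H$. The factor $J$ compensates for this on average over $H$.

**Theorem 1 (Validity and Power).** Let Assumption 1 hold. Take $J=C_d(r)$ for calibration or $J=V_d(r)$ for verification, and suppose $J<\infty$. Then, for every $T$, design and statistic:

1. Under the null, $\mathbb P(\hat p\le\alpha)\le\alpha$ for all $\eta\in\mathbb R^d$ and $\alpha\in(0,1)$.
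2. For every history $H$, with probability at least $1-\varepsilon$ over the runs,
$$\hat p\le J\,\big(p^*(H)+5\varepsilon\big).$$
3. For fixed $K$ and $\varepsilon=1/\log T$, the number of runs is $G^r(\log T)^{O(1)}$.

Inverting the test over $\theta_0$ gives a confidence set with finite-sample coverage. The next result describes the factors.

**Proposition 1 (Size of the Factors).**

1. $C_d(r)=1$ if and only if $r\ge d$. Also, $V_d(r)=1$ if and only if $r\ge\lfloor d/2\rfloor$.
2. For $r>0$, we have $C_d(r)\ge\lceil d/r\rceil$, with equality when $d=1$, and $V_d(r)\ge\lceil\lfloor d/2\rfloor/r\rceil$.
3. For $0<\zeta\le1/4$,
$$C_d\big((\tfrac14+\zeta)d\big)\le 2/\zeta^2,\qquad V_d\big((\tfrac14-\zeta)d\big)\ge\lfloor e^{\zeta^2d}\rfloor .$$

With two arms, any proposed test can therefore be verified with polylogarithmically many runs and factor one. With three or four arms, about $G$ runs suffice, whereas the grid has $G^2$ or $G^3$ points.

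## 4 Limits of Simulation

The lower bounds rest on the following situation.

**Example 1 (Two Hidden Exits).** There are three arms. The design monitors arm 1 during two periods. In each period, under the null, it finds misleading evidence with probability just below $\alpha$.

After such evidence in the first period, it measures arm 2 precisely and stops if the mean is near a secret value. In the second period it does the same with arm 3. In all other cases it collects enough further data to erase the misleading evidence.

If only one exit can open, rejecting at that exit is valid. If both can open, rejecting at both nearly doubles the error. An analyst who observes one exit has learned almost nothing about the secret behind the other. Searching for that secret takes about $G$ runs.

### 4.1 Black-Box Lower Bounds

**Theorem 2 (Lower Bound).** Let Assumption 1 hold. Fix $K\ge2$, $r\ge0$, an integer $J\ge1$, and $0<\alpha<\gamma<1$. Let $\psi_T$ have level $\alpha+o(1)$ and use at most $G^{r+o(1)}$ runs. Suppose that one of the following holds:

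- (i) $J\le V_d(r)$;
- (ii) $J\le\lceil d/r\rceil$, where $d/0=\infty$;
- (iii) $J\le C_d(r)$ and $\psi_T$ is one-shot.

Then there are deterministic designs $\pi_T$ and alternatives $\mu_T$ under which
$$\mathbb P(\psi_T=0)\ \ge\ (1-\gamma)(1-\alpha/\gamma)-o(1). \tag{1}$$
Under the same designs and alternatives, the sweep for $S=|\hat\mu_1-\theta_0|$ has $p^*\le\gamma/J+o(1)$ with probability tending to one.

In case (i), the designs also satisfy
$$\sup_\eta P_\eta(|Z|>c)\le2\bar\Phi(c)+\gamma/J+o(1)\quad\text{for all }c>0, \tag{2}$$
and under $\mu_T$, with probability tending to one,
$$|Z|\ge(1-o(1))\sqrt{2\log\log T}. \tag{3}$$

The loss is substantial even for $J=2$. Take $\alpha=0.05$, $\gamma=0.099$ and any $r<d$. The sweep at level $0.05$ then has power tending to one, while the cheaper test has power at most $0.56$ for large $T$.

**Corollary 1 (The Trade-off).** Let Assumption 1 hold. Fix $K\ge2$, $r\ge0$ and $\alpha,\alpha'\in(0,1)$. Consider level-$\alpha$ tests that use $G^{r+o(1)}$ runs.

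1. *Verification.* If $\alpha'<\alpha/V_d(r)$, Algorithm 1 matches the sweep at level $\alpha'$ for every proposed test. If $\alpha'>\alpha/V_d(r)$, there is a constant $c$ such that no test matches it for $S=\mathbf 1[|Z|>c]$.
2. *Calibration.* If $\alpha'<\alpha/C_d(r)$, Algorithm 1 matches the sweep at level $\alpha'$ for every statistic. For $S=|\hat\mu_1-\theta_0|$, no one-shot test matches it if $\alpha'>\alpha/C_d(r)$. No test at all matches it if $\alpha'>\alpha/\max\{V_d(r),\lceil d/r\rceil\}$.

Call a task *lossless* if the sweep can be matched at every level $\alpha'<\alpha$, for every statistic of the relevant kind. Corollary 1 and Proposition 1 give the following thresholds, with no restriction on how runs are chosen.

| Goal | Critical number of runs |
|---|---|
| Lossless calibration | $G^{d}$ |
| Lossless verification | $G^{\lfloor d/2\rfloor}$ |
| Either task, with $\alpha/\alpha'$ bounded as $K$ grows | $G^{d/4}$ |

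In the last row, $T\to\infty$ first, and the statement concerns ratios $r/d$ strictly above or below $1/4$.

**Remark 2 (Consequence for Nuisance Rules).** Since $C_d(0)=\infty$, consider any rule that chooses nuisances from the data and uses $T^{o(1)}$ runs. It cannot both be valid for all designs and match the sample-mean sweep at a fixed positive level, even with two arms. A guarantee of this kind for optimism must therefore restrict the design, as the guarantees in [4] do.

### 4.2 Reading the Code

One might hope that the analyst can do better by inspecting the design. We use the following standard assumption, which follows from the existence of one-way functions secure against polynomial-size circuits [11].

**Assumption 2 (Pseudorandom Generator).** There are polynomial-time computable maps $f:\{0,1\}^\kappa\to\{0,1\}^{2\kappa}$ with the following property. For uniform $x$, no polynomial-size family of circuits distinguishes $f(x)$ from a uniform string with non-vanishing advantage as $\kappa\to\infty$.

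A *polynomial-time test* receives a program for the design and reads the rewards digit by digit. It runs in time polynomial in $T$ and the length of the program.

**Theorem 3 (Lower Bound with the Code Available).** Let Assumptions 1 and 2 hold, and fix $\alpha\in(0,1)$ and $\xi>0$. Let $\psi$ be a randomized polynomial-time test with level $\alpha+o(1)$ for all designs given as programs. There are deterministic polynomial-time designs with $K=O(T^{1/10})$ arms, and alternatives $\mu_T$, such that for large $T$
$$\sup_\eta P_\eta(|Z|>c)\le2\bar\Phi(c)+\xi\quad\text{for all }c>0.$$
Under $\mu_T$, inequality (3) holds with probability tending to one, and yet
$$\mathbb P(\psi=0)\ge(1-\sqrt\alpha)^2-o(1).$$

On these designs the unadjusted Wald test is nearly valid, but an efficient analyst cannot exploit that fact. The constant in (3) cannot be raised. Indeed, rejecting when $|Z|$ exceeds a suitable $(1+o(1))\sqrt{2\log\log T}$ is asymptotically valid for every design and needs no simulation [6].

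**Conclusion.** For Gaussian arms and arbitrary designs, a shortage of simulations acts like a multiple comparisons correction. Its size is governed by the number of exploration profiles that are out of one another's reach. Verifying a test without loss requires searching half of the nuisance dimensions, and calibrating a statistic without loss requires all of them.

## Appendix A: Inference on Differences in Means

Under the null $\mu_1-\mu_2=\tau_0$, the nuisance is still $(\mu_2,\dots,\mu_K)$. Subtract $\tau_0$ from the rewards of arm 1 and pool them with those of arm 2, in the order observed. The pooled rewards are an initial segment of an i.i.d. $N(\mu_2,1)$ sequence.

In Algorithm 1, use the pooled count and mean in place of $N_2$ and $\hat\mu_2$, and simulate arm 1 with mean $\eta_2+\tau_0$. The likelihood has the same form as before, so Theorem 1 and its proof apply unchanged.

## Appendix B: Proofs of Theoretical Results

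We write $|u|=\sum_a u_a$ and use the identity
$$e(u',u)=e(u,u')+|u|-|u'|. \tag{4}$$

### B.1 Proof of Theorem 1

**Lemma 1 (Truncated Tails).** Let $(S,U)$ be a random element of $\mathbb R\times[0,1]^d$, where $U$ takes finitely many values. Put $v(s,u)=\mathbb P(S\ge s,\ e(u,U)\le r)$. For $t\ge0$, and whenever the factor is finite,
$$\mathbb P\big(v(S,U)\le t\big)\le C_d(r)\,t.$$
If $S\in\{0,1\}$, then likewise $\mathbb P(S=1,\ v(S,U)\le t)\le V_d(r)\,t$.

*Proof.* By inner regularity, it suffices to bound the probability of a compact set $F$ of pairs $(s,u)$ with $v(s,u)\le t$ and $u$ in the range of $U$.

Choose $(s^1,u^1)\in F$ with the least value of $s$. Delete all $(s,u)\in F$ with $e(u^1,u)\le r$. Every deleted point has $s\ge s^1$, so the deleted set has probability at most $v(s^1,u^1)\le t$.

The remaining set is compact and has fewer values of $u$. Repeat until nothing remains. The chosen points satisfy $e(u^i,u^j)>r$ for $i<j$, so there are at most $C_d(r)$ rounds.

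In the binary case, all relevant points have $s=1$. At each round we may therefore choose a remaining point with the largest $|u|$. For $i<j$, identity (4) then gives $e(u^j,u^i)\ge e(u^i,u^j)>r$. There are at most $V_d(r)$ rounds. ∎

For a fixed history $H$, define
$$v_\eta(H)=P_\eta\big(S(H')\ge S(H),\ e(u(H),u(H'))\le r\big).$$
Note that $v_\eta(H)\le p^*(H)$.

**Lemma 2 (Monte Carlo Error).** For every $H$, with probability at least $1-\varepsilon$,
$$\Big|\hat v-\max_{\eta\in\Gamma}v_\eta(H)\Big|\le\varepsilon.$$

*Proof.* The simulated histories are i.i.d. from $\int P_{\eta'}\Pi(d\eta')$. The design and the rewards of arm 1 contribute factors to the likelihood that are free of the nuisance. Hence $w_\eta$ is the density of $P_\eta$ with respect to this mixture. The variable $w_\eta(H^{(i)})\mathbf 1[i\text{ kept}]$ therefore has mean $v_\eta(H)\le1$.

By Bayes' formula, $w_\eta(h)$ is also the ratio of the posterior density given $h$ to the prior density $\Pi$, evaluated at $\eta$. Write $N'_a=N_a(h)$. In coordinate $a$, the prior precision is $N_a/b^2$ and the posterior precision is $N_a/b^2+N'_a$. A point of $\Gamma$ lies within one prior standard deviation of the prior mean. Since $b\ge1$,
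$$w_\eta(h)\le\prod_a\Big[\exp(1/2)\sqrt{1+b^2N'_a/N_a}\Big]\le(3b)^d\prod_a\max\{1,N'_a/N_a\}^{1/2}=(3b)^dG^{e(u(H),u(h))}.$$

Each summand thus lies in $[0,W]$ and has variance at most $W$. By Bernstein's inequality, the average differs from $v_\eta(H)$ by more than $\varepsilon$ with probability at most $2\exp\{-B\varepsilon^2/(3W)\}\le\varepsilon/|\Gamma|$. A union bound over $\Gamma$ finishes the proof. ∎

*Part 2.* On the event of Lemma 2,
$$\hat p\le J(p^*+2\varepsilon)+3\varepsilon\le J(p^*+5\varepsilon).$$
In verification with $S(H)=0$, both $p$-values equal one.

*Part 1.* If $\alpha<3\varepsilon$, the test never rejects. Otherwise, let $\eta^\circ$ be a nearest point to $\eta$ in $(\varepsilon/\sqrt T)\mathbb Z^d$. The chain rule gives
$$\mathrm{KL}(P_\eta,P_{\eta^\circ})=\tfrac12\sum_a\mathbb E[N_a](\eta_a-\eta_a^\circ)^2\le\varepsilon^2/8.$$
By Pinsker's inequality, replacing $\eta$ by $\eta^\circ$ changes the rejection probability by at most $\varepsilon/4$.

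Under $\eta^\circ$, a union bound over arms and sample sizes gives $\mathbb P(\eta^\circ\notin\Gamma)\le2dT\exp(-b^2/2)=\varepsilon$. If $\eta^\circ\in\Gamma$ and the event of Lemma 2 holds, rejection implies
$$v_{\eta^\circ}(H)\le(\alpha-3\varepsilon)/J.$$
In verification it also implies $S(H)=1$. By Lemma 1, this has probability at most $\alpha-3\varepsilon$. The total is at most $(\alpha-3\varepsilon)+2\varepsilon+\varepsilon/4\le\alpha$.

*Part 3.* This follows from the definition of $B$ and the bound $|\Gamma|\le(3b\sqrt T/\varepsilon)^d$. ∎

### B.2 Proof of Proposition 1

*Part 1.* The largest possible excess is $d$, attained from $(0,\dots,0)$ to $(1,\dots,1)$. The sums $e(u,u')$ and $e(u',u)$ involve disjoint sets of coordinates, so the smaller is at most $\lfloor d/2\rfloor$. Complementary binary vectors of weights $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$ attain this value.

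*Part 2.* Take $J\ge2$ equally spaced values $x$ from $0$ to $1$. The vectors $(x,\dots,x)$ have forward excesses at least $d/(J-1)$. This exceeds $r$ when $J\le\lceil d/r\rceil$. When $d=1$, every step of an admissible sequence increases by more than $r$, which gives equality.

For $V_d$, place $x$ in $\lfloor d/2\rfloor$ coordinates and $1-x$ in the rest. All excesses are then at least $\lfloor d/2\rfloor/(J-1)$.

*Part 3.* For independent uniform binary vectors, the excess is $\mathrm{Bin}(d,1/4)$. By Hoeffding's inequality [13], it is at most $(1/4-\zeta)d$ with probability at most $\exp(-2\zeta^2d)$. A union bound over ordered pairs yields an admissible set of size $\lfloor\exp(\zeta^2d)\rfloor$.

For the upper bound, take a sequence admissible for $C_d((1/4+\zeta)d)$. Split it into $\lceil2/\zeta\rceil$ classes, within each of which $|u|$ varies by at most $\zeta d/2$. By (4), all excesses between distinct members of a class exceed $(1/4+\zeta/2)d$.

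For any $x_1,\dots,x_m\in[0,1]$, we have $\sum_{i\ne j}(x_j-x_i)_+\le m^2/4$, because this convex function is maximized at a binary vector. A class of size $m\ge2$ therefore satisfies
$$m(m-1)(1/4+\zeta/2)<m^2/4,$$
so $m<1+1/(2\zeta)$. The sequence has length at most $\lceil2/\zeta\rceil(1+1/(2\zeta))\le2/\zeta^2$. ∎

### B.3 A Family of Hard Designs

Theorems 2 and 3 use the same construction. By translating the rewards of arm 1, we may take $\theta_0=0$. Fix $J$ and $\gamma$, let $T$ be large, and set
$$\rho=\lceil\log T\rceil,\qquad m=\Big\lfloor\frac{\log(T/4)}{4J\log\rho}\Big\rfloor,\qquad M=Jm,$$
$$n_k=\rho^{4k},\qquad\delta_k=\rho^{1-2k},\qquad q_k=\frac{\gamma}{M-(k-1)\gamma}.$$
Then $n_M\le T/4$, $M\le\rho$, and $\log(1/q_k)=(1+o(1))\log\log T$ uniformly in $1\le k\le M$. Also,
$$n_{k-1}\delta_k^2=\rho^{-2},\qquad n_k\delta_k^2=\rho^2. \tag{5}$$
The product $R_k=\prod_{l<k}(1-q_l)$ telescopes, giving
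$$R_k=1-(k-1)\gamma/M\ge1-\gamma,\qquad R_kq_k=\gamma/M. \tag{6}$$

Let $X_1,X_2,\dots$ be the rewards of arm 1. *Block $k$* consists of the rewards numbered $n_{k-1}+1,\dots,n_k$. It *crosses* at the first $n$ in the block for which
$$\sum_{i=n_{k-1}+1}^n\big(\delta_kX_i-\delta_k^2/2\big)\ge\log(1/q_k).$$
*Period $j$* consists of blocks $(j-1)m+1,\dots,jm$. We write $j(k)$ for the period containing block $k$.

Each period has a *check*: a fixed batch of pulls of the nuisance arms, followed by a pass-or-fail rule that depends only on their rewards. A check is *closed* if it never passes.

After the initial pulls, the design samples arm 1 until the first crossing. If there is none, it stops at $N_1=n_M$. If the first crossing is in period $j$, it performs check $j$. On a pass, it stops immediately. On a failure, it samples arm 1 until $N_1=n_M$ and then stops. Thus each run performs at most one check.

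All $o(1)$ terms in the next two lemmas are uniform in $k$, in the checks and in the nuisance.

**Lemma 3 (Crossings).** Let $E_k$ be the event that the first crossing is in block $k$. Let $\nu_k$ be the null law of arm 1's rewards up to that crossing, conditional on $E_k$.

- Under $\theta=0$, $\mathbb P(E_k)=(1+o(1))\gamma/M$.
- Under $\theta=\delta_k$, $\mathbb P(E_k)\ge1-\gamma-o(1)$. The conditional law of those rewards is within $o(1)$ of $\nu_k$ in total variation.

*Proof.* First consider block $k$ alone. Let $Q_0$ and $Q_1$ be the sub-probability laws of its stopped rewards on the event of a crossing, under means $0$ and $\delta_k$.

Under $\delta_k$, the log likelihood ratio of the whole block is $N(\sigma^2/2,\sigma^2)$ with $\sigma^2=\rho^2-\rho^{-2}$. Hence $Q_1$ has mass $1-o(1)$. If $X$ is the reward that causes the crossing, the stopping rule gives
$$q_k\exp(-\delta_kX)\le\frac{dQ_0}{dQ_1}\le q_k.$$
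With probability at least $1-1/T$ under $\delta_k$, every reward in the block is at most $1+2\sqrt{\log T}$. On that event $\delta_kX=o(1)$, since $\delta_k\le1/\rho$. So $Q_0$ has mass $(1+o(1))q_k$, and the normalized versions of $Q_0$ and $Q_1$ are $o(1)$ apart.

The blocks are independent, and $\sum_lq_l\le\gamma/(1-\gamma)$. The null probability of no crossing before block $k$ is therefore $R_k+o(1)$. Now (6) gives the first claim.

By (5), the laws of the first $n_{k-1}$ rewards under $0$ and $\delta_k$ are within $1/\rho$ in total variation. The event of no earlier crossing has probability bounded away from zero, so the conditional laws are also $o(1)$ apart. This gives the second claim. ∎

**Lemma 4 (The Sweep Succeeds).** Suppose checks $1,\dots,j-1$ are closed, and let $j(k)=j$. Under $\theta=\delta_k$, the sweep for $S=|\hat\mu_1|$ has $p^*\le\gamma/J+o(1)$ with probability $1-o(1)$. If every check other than $j$ is closed, then (2) holds, and under $\theta=\delta_k$ inequality (3) holds with probability $1-o(1)$.

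*Proof.* Either the design stops at a crossing in period $j$, or $N_1\ge n_{jm}$. The running means $\bar X_n$ form a reverse martingale, so Doob's inequality and (5) give
$$\mathbb P\Big(\sup_{n\ge n_{jm}}|\bar X_n-\theta|\ge\delta_{jm}/2\Big)\le4/\rho^2. \tag{7}$$
By Lemma 3, the null probability of a first crossing in period $j$ is $\gamma/J+o(1)$. Hence
$$\sup_\eta P_\eta\big(|\hat\mu_1|\ge\delta_{jm}/2\big)\le\gamma/J+o(1). \tag{8}$$

Now let $\theta=\delta_k$. For each $l$, the sum $\sum_{i\le n_{l-1}}(\delta_lX_i-\delta_l^2/2)$ has mean at least $-\rho^{-2}/2$ and variance $\rho^{-2}$. By Chebyshev's inequality, all $M$ of these sums are at least $-1$ with probability at least $1-4/\rho$. On this event, stopping at a crossing in block $l$ implies
$$\frac{Z^2}{2}\ \ge\ N_1\Big(\delta_l\hat\mu_1-\frac{\delta_l^2}2\Big)\ \ge\ \log(1/q_l)-1\ >\ 0. \tag{9}$$
For $l$ in period $j$, this gives $\hat\mu_1>\delta_l/2\ge\delta_{jm}/2$. If instead $N_1\ge n_{jm}$, then outside the event in (7) we have $\hat\mu_1>\delta_k-\delta_{jm}/2\ge\delta_{jm}/2$. Together with (8), this proves the first claim.

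Suppose every check other than $j$ is closed. Then either the design stops at a crossing in period $j$, or $N_1=n_M$. Under the null, $\sqrt{n_M}\bar X_{n_M}$ is standard normal, which gives (2). Under $\delta_k$, it has mean at least $\rho$ and variance one. This and (9) give (3). ∎

The final lemma turns an inability to distinguish designs into a loss of power. Let $s$ be a random nuisance, and let $\pi^0,\pi^1,\dots,\pi^J$ be random designs of the above form. These objects are independent of the reward noise. Assume that check $j$ is the same in $\pi^0$ and $\pi^j$, and that it passes under $\eta=s$ with probability $1-o(1)$.

Let $H_k$ be the following artificial history. The rewards of arm 1 are drawn from $\nu_k$. The nuisance arms have means $s$ and receive their initial pulls and the batch of check $j(k)$. The experiment then stops, whether or not the check passes. We write $\psi^\pi$ for the test when it is given access to $\pi$.

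**Lemma 5 (Indistinguishable Designs).** Suppose $\psi$ has level $\alpha+o(1)$ and
$$\max_k\Big|\mathbb P\big(\psi^{\pi^0}(H_k)=1\big)-\mathbb P\big(\psi^{\pi^{j(k)}}(H_k)=1\big)\Big|\to0. \tag{10}$$
Then, for some $k$ and some realization of $(s,\pi^{j(k)})$, inequality (1) holds under the design $\pi^{j(k)}$ and the means $(\delta_k,s)$.

*Proof.* Put $\beta_k=\mathbb P(\psi^{\pi^0}(H_k)=1)$. Run $\pi^0$ with means $(0,s)$. Conditional on $E_k$, its history can be coupled to equal $H_k$ unless the check fails. Averaging the level guarantee over $(s,\pi^0)$ and using Lemma 3 gives
$$\alpha+o(1)\ \ge\ \frac\gamma M\sum_{k=1}^M\beta_k-o(1).$$
So $\beta_k\le\alpha/\gamma+o(1)$ for some $k$.

Now run $\pi^{j(k)}$ with means $(\delta_k,s)$. By Lemma 3, $E_k$ has probability at least $1-\gamma-o(1)$. Conditional on $E_k$, the joint law of the history and the design is within $o(1)$ of that of $(H_k,\pi^{j(k)})$. By (10), the test accepts with probability at least $(1-\gamma)(1-\beta_k)-o(1)$. Some realization attains at least this average. ∎

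### B.4 Proof of Theorem 2 and Corollary 1

**Profiles.** Choose profiles $u^1,\dots,u^J$ and index sets $I_j$ as follows.

- In case (i), take a set admissible for $V_d(r)$, and let $I_j=\{j\}$.
- In case (ii), take equally spaced points of the diagonal, decreasing from $(1,\dots,1)$ to $(0,\dots,0)$, and let $I_j=\{j,\dots,J\}$. If $J=1$, take any one point.
- In case (iii), reverse a sequence admissible for $C_d(r)$, and let $I_j=\{j,\dots,J\}$.

In each case there is a constant $r'>r$ such that
$$e(u^j,u^i)\ge r'\quad\text{whenever }i\notin I_j. \tag{11}$$

**Checks.** Put $t^j_a=T^{u^j_a}$. Draw $s\sim N(0,\mathrm{Id})$. Given $s$, draw independent centres $c^j_a\sim N(s_a,1/t^j_a)$.

Check $j$ brings arm $a$ to $\lceil t^j_a/(2K)\rceil$ pulls, which is at most $t^j_a$. When open, it passes if
$$|\hat\mu_a-c^j_a|\le\frac{\log T}{\sqrt{t^j_a}}\quad\text{for all }a\ge2.$$
In $\pi^0$ all checks are open. In $\pi^j$ the checks in $I_j$ are open, while the others make the same pulls and always fail. For large $T$, each design uses at most $T$ rounds.

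Under $\eta=s$, the difference $\hat\mu_a-c^j_a$ is centred normal with variance at most $(2K+1)/t^j_a$. An open check therefore passes with probability $1-o(1)$.

**Verification of (10).** Fix $k$ and put $j=j(k)$. Let $\mathcal G$ be generated by $H_k$ and the coins of the test. In cases (i) and (ii), also include the centres $c^i$ for $i\in I_j$.

All tables submitted by $\psi^{\pi^j}(H_k)$ are $\mathcal G$-measurable. In cases (i) and (ii), this is because $\pi^j$ is itself $\mathcal G$-measurable. In case (iii), it is because the test is one-shot.

Given $\mathcal G$, the coordinates $s_a$ are independent Gaussians with precision at most $(J+2)t^j_a$. The prior contributes $1$, and the rewards contribute at most $t^j_a$. Each included centre contributes $t^i_a\le t^j_a$.

Execute the test against $\pi^0$ and against $\pi^j$ with the same coins. The executions agree until a run performs a check $i\notin I_j$ that passes in $\pi^0$. The submitted table determines both the index $i$ and the sample means $y_a$ entering this check.

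With probability $1-o(1)$, all centres satisfy $|c^i_a-s_a|\le\log T/\sqrt{t^i_a}$. On this event, a pass requires $|y_a-s_a|\le2\log T/\sqrt{t^i_a}$ for every $a$. For each run, the probability of this requirement given $\mathcal G$ is at most
$$\prod_a\min\Big\{1,\ 4\log T\sqrt{(J+2)t^j_a/t^i_a}\Big\}\le\big(4\sqrt{J+2}\,\log T\big)^d\,G^{-e(u^j,u^i)}.$$
By (11), summing over $G^{r+o(1)}$ runs gives $o(1)$. This proves (10).

Lemma 5 now gives (1). Checks $1,\dots,j-1$ are closed in every realization of $\pi^j$, and in case (i) so are all other checks except $j$. Lemma 4 gives the remaining statements. ∎

*Proof of Corollary 1.* The positive statements follow from Theorem 1 with $\varepsilon=1/\log T$, by rejecting when $\hat p\le\alpha$.

For each negative statement, choose a finite $J$ allowed by the relevant case of Theorem 2 with $J\alpha'>\alpha$. Choose $\gamma$ strictly between $\alpha$ and $\min\{1,J\alpha'\}$. For verification, also choose $c$ with $2\bar\Phi(c)<\alpha'-\gamma/J$. By Theorem 2, the sweep at level $\alpha'$ has power tending to one, while (1) keeps the power of the test bounded away from one. ∎

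### B.5 Proof of Theorem 3

Take $\gamma=\sqrt\alpha$, and choose $J$ with $\gamma/J<\xi$. Let $\kappa=\lfloor T^{1/10}\rfloor$ and $K=1+J\kappa$. Divide the nuisance arms into $J$ groups of size $\kappa$. Draw independent uniform strings $x^1,\dots,x^J\in\{0,1\}^\kappa$, and let $s$ give group $j$ the means $T^{-1/8}x^j$.

Check $j$ is specified by a string $y^j\in\{0,1\}^{2\kappa}$. It brings each arm of group $j$ to $\lceil\sqrt T\rceil$ pulls. It thresholds their sample means at $T^{-1/8}/2$ to obtain a string $\hat x$, and passes if $f(\hat x)=y^j$. For large $T$ the design uses at most $T$ rounds. Its program can be written down in polynomial time from $T$ and the strings $y^j$.

In $\pi^0$, set $y^i=f(x^i)$ for all $i$. In $\pi^j$, keep $y^j=f(x^j)$, and draw each other $y^i$ independently and uniformly from outside the range of $f$. Those other checks are then closed. Under $\eta=s$, check $j$ fails with probability at most $\kappa\exp(-T^{1/4}/8)$.

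It remains to verify (10). Fix $k$, put $j=j(k)$, and make two changes.

1. In $H_k$, replace the single reward from each nuisance arm outside group $j$ by an independent $N(0,1)$ variable. This costs at most $\sqrt K\,T^{-1/8}=o(1)$ in total variation.
2. In $\pi^j$, make the strings $y^i$, $i\ne j$, uniform on all of $\{0,1\}^{2\kappa}$. This costs at most $J2^{-\kappa}$.

After these changes, the history, the string $y^j$ and the coins have the same joint law in both experiments. They are also independent of $(y^i)_{i\ne j}$. Fix their values. The test reads only polynomially many digits, so it becomes a circuit of size polynomial in $\kappa$ with input $(y^i)_{i\ne j}$.

The two experiments feed this circuit either independent outputs of $f$ or independent uniform strings. Replace the strings one at a time. Assumption 2 shows that the circuit's advantage is $o(1)$. This is uniform in $k$ and the fixed values, because the best choices can be built into the circuit family.

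Thus (10) holds. Lemma 5 gives acceptance probability at least $(1-\sqrt\alpha)^2-o(1)$, and Lemma 4 gives the two statements about $Z$. ∎

## Appendix C: Limitations

**Model and Cost.** The results are for Gaussian rewards with known variance. Algorithm 1 saves runs of the design, but its maximization over $\Gamma$ can still take a grid-sized amount of arithmetic. We report no numerical experiments.

**Worst-Case Designs.** The hard designs are constructed for the proofs. They rule out universal guarantees, and do not imply that inference after UCB or Thompson sampling is expensive. They also stop early. If exactly $T$ pulls are required, Theorem 1 is unaffected, and the lower bounds hold after adding one arm to absorb the unused rounds.

**Remaining Gap.** For calibration with sequentially chosen runs, we place the optimal factor between $\max\{V_d(r),\lceil d/r\rceil\}$ and $C_d(r)$. These bounds coincide for two arms and give the same thresholds $d$ and $d/4$. We do not determine the exact factor for all other values of $d$ and $r$.
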